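# Spinning Tops Are Tall Enough to Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the upright axis of the spinning top geometry of games. Czarnecki et al. measure it by Nash clustering, which repeatedly removes the support of the maximum entropy equilibrium. We ask how many levels this produces in a game tree, and whether one can tell on which level a strategy lies. We show that the largest number of levels in a tree with $L$ leaves is $2^{\Theta(L)}$, and that trees with only wins and losses can have $2^{\Omega(L^{1/4})}$ levels. We then prove that deciding which of two strategies lies higher is EXPTIME-complete. This holds for deterministic, fully observable games that last three moves and whose tree is written out in full. Backward induction solves such games in one pass, yet no polynomial-time algorithm can rank their strategies, and this conclusion needs no complexity assumption. The proof rests on an embedding theorem: the entire Nash clustering of any succinctly described low-rank game occurs as a run of consecutive clusters in a three-move tree of polynomial size.

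## 1 Introduction

A ranking of the strategies of a game has to cope with cycles. Czarnecki et al. [1] proposed Nash clustering for this purpose: the support of the equilibrium forms the first level, the support of the equilibrium of the remaining strategies forms the second, and so on. The index of a cluster measures transitive strength, and its size measures non-transitivity. Their Game of Skill hypothesis says that in real world games these two coordinates trace out a spinning top. Nash clustering has since been applied to human Chess [2], and a similar peeling procedure has been used to rank agents [3].

These measurements mostly use tables of sampled players, whereas the hypothesis concerns all strategies of a game. We therefore ask: **given the whole game tree, how tall is its top, and can one locate a strategy in it?**

One might expect the tree to be the only obstacle. Indeed, [1] remarks that the width of the widest layer is hard to know without traversing the tree, and that a traversal would already solve the game. Other iterated procedures are also short on trees. For example, iterated weak dominance solves a strictly competitive game of perfect information with $k$ outcomes in $k-1$ rounds [4]. We show that Nash clustering behaves very differently.

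The closest complexity results we know are the following. For an explicit payoff table, a Nash cluster is the *essential set* [5] of the remaining game, and linear programming finds it in polynomial time [6]. Iterated dominance [7] and convex hull peeling [8] are P-complete on explicit inputs, and we borrow from these works the idea that peeling can evaluate a circuit. Predicting the output of the Lemke–Howson algorithm is PSPACE-complete [9], and computing the value of a zero-sum game given by a circuit is EXPTIME-complete [10]. In the last two settings, finding even one equilibrium is hard. In ours the game is explicit and easy to solve. To our knowledge, neither the number of Nash clusters of a tree nor their complexity has been studied before.

We make three contributions:

1. We determine the maximal height of the top up to a constant factor in the exponent (Section 4).
2. We show that three-move games can contain any succinct low-rank geometry, including any efficiently computable sequence of cluster sizes up to a common factor (Section 5).
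3. We prove that both coordinates of a strategy in the top are EXPTIME-hard to compute, even approximately (Section 6).

Proofs are given in Supplementary Materials A–D.

## 2 Why the middle of a top is complex

Optimal play in a fully observable game is simple, because every decision can be optimised separately. In the middle of the top this independence is lost. Two strategies can share a level because a mistake in one place is exactly offset by a good move in another. Membership of a level is then an equation that links distant parts of the tree.

We use such equations in three ways. They force a player to spread its moves in prescribed proportions, so that it acts like a die. They force a player to ignore a move that it has seen, so that sequential moves act like simultaneous ones. Finally, they force the decisions of a strategy to spell out the run of a Boolean circuit. The strategies that obey all the equations form a band in which we control the geometry. In that band, each round of Nash clustering will evaluate one gate of an exponentially long computation.

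## 3 Preliminaries

A *game* is a finite set $\Pi$ with an antisymmetric payoff $\mathbf f$, extended bilinearly to mixtures. An *equilibrium* of $R\subseteq\Pi$ is a mixture $\mu$ on $R$ such that $\mathbf f(\pi,\mu)\le0$ for all $\pi\in R$.

**Definition 1** ([1])**.** A *Nash clustering* is a partition $C_1,\dots,C_H$ of $\Pi$ in which each $C_t$ is the support of an equilibrium of $\Pi\setminus(C_1\cup\dots\cup C_{t-1})$. Unless stated otherwise, we use the equilibrium of maximum entropy, as in [1]. We call $H$ the *height* and write $\operatorname{lev}(\pi)=t$ for $\pi\in C_t$.

A smaller level means a stronger strategy. Multiplying $\mathbf f$ by a positive constant does not change the clustering.

A *tree* is a finite, deterministic, fully observable, turn-based two-player zero-sum game. Each leaf carries a rational *score* in $[-1,1]$ for player 1. The tree is *win/loss* if all scores are $\pm1$. A strategy $\pi=(x,y)$ specifies an action at every node, with $x$ used as player 1 and $y$ as player 2. Let $g(x,y)$ be the score reached when $x$ meets $y$. Following [1], we symmetrise by playing once in each seat:
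$$\mathbf f\big((x,y),(x',y')\big)=\tfrac12\big(g(x,y')-g(x',y)\big).$$

Algorithms receive trees and strategies written out node by node, with numbers in binary. We write $[m]=\{1,\dots,m\}$, and $|v|$ for the sum of the coordinates of a nonnegative vector.

## 4 Spinning tops are tall

A natural first measure of height is the length of a training run in which each new strategy beats all of its predecessors. By this measure every tree is short.

**Observation 1.** *In a tree with $L$ leaves, such a run contains at most $L$ strategies.*

Indeed, suppose that two strategies reach the same leaf in self-play. Both then follow the path to that leaf in both seats, so they draw. (This is the rectangle property from communication complexity.)

Nash clustering can be exponentially finer.

**Theorem 1.**

1. *A tree with $L$ leaves has height at most $2^{L-1}$.*
2. *For every $L$ divisible by 4, some two-move tree with $L$ leaves has height greater than $2^{L/4}$.*
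3. *There are four-move win/loss trees with arbitrarily many leaves $L$ and height $2^{\Omega(L^{1/4})}$.*

Both lower bounds use strategies that make exactly one large mistake. These strategies play hide-and-seek with each other, which fixes the probability with which each branch is visited. The small mistakes are then sorted by a weighted sum that takes exponentially many values.

This has a consequence for learning. Theorem 3 of [1] guarantees progress by at least one level whenever a whole cluster is beaten, and the authors suggest covering the clusters one after another. Such a schedule can need exponentially many generations, although a learner that must beat its entire history stops within $L$ generations.

## 5 Three moves hold any low-rank geometry

**Definition 2.** A *circuit game* is given by a Boolean circuit that recognises a nonempty set $S$ of input strings and outputs two integer vectors $u(s),v(s)$ of the same dimension. Its strategy set is $S$, and its payoff is
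$$F(s,s')=u(s)\cdot v(s')-u(s')\cdot v(s).$$

Every explicit antisymmetric integer matrix is a circuit game. In general, a circuit game can have exponentially many strategies, while its rank is at most linear in the size of the circuit.

**Theorem 2.** *From a circuit game $(S,F)$ one can construct in polynomial time a three-move tree with dyadic scores in $(-1,1)$ and the following property. There are disjoint sets of strategies $\Pi_s$, $s\in S$, of a common size $\kappa$, and an integer $t_0$, such that for every Nash cluster $C_t(F)$ of the circuit game,*
$$C_{t_0+t}=\bigcup_{s\in C_t(F)}\Pi_s .$$
*The average payoff of $\Pi_s$ against $\Pi_{s'}$ is a fixed positive multiple of $F(s,s')$. Both $\kappa$ and, given $s$, a member of $\Pi_s$ can be computed in polynomial time.*

Theorem 1 of [1] finds arbitrary sign patterns somewhere among the strategies of any sufficiently communicative game, without locating them in the top. Theorem 2 uses a purpose-built tree, and in return it controls the clustering exactly. No other strategy enters the band, and the embedded game may be exponentially larger than the tree.

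**Corollary 1.** *Suppose a circuit computes a positive integer $k_t$ from each $t\in[2^n]$. Then a three-move tree of size polynomial in that of the circuit has $2^n$ consecutive Nash clusters of sizes $\kappa k_1,\dots,\kappa k_{2^n}$.*

To see this, apply Theorem 2 to the strategies $(t,i)$ with $i\in[k_t]$ and payoff $t'-t$. In particular, the profile of a small tree can narrow and widen exponentially many times.

## 6 Transitive strength is intractable

We can now state the main result. Let $N$ denote the length of the input.

**Theorem 3.** *There is an $\varepsilon>0$ such that the following problems are EXPTIME-complete for three-move trees, under polynomial-time many-one reductions.*

1. *Given $\pi$ and $\pi'$, decide whether $\operatorname{lev}(\pi)<\operatorname{lev}(\pi')$. This remains hard under the promise that the two levels differ by at least $2^{N^\varepsilon}$.*
2. *Given $\pi$ and an integer $k$, decide whether the cluster of $\pi$ has at most $k$ members. This remains hard under the promise that it otherwise has at least $2^{N^\varepsilon}k$ members.*

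By the time hierarchy theorem, neither problem can be solved in time $2^{N^{o(1)}}$. Hence no rating computable in polynomial time from the tree and the strategy orders all strategies as Nash clustering does.

The computation is carried out by Rock Paper Scissors. Give the inputs of a gate the role of Rock, its outputs the role of Paper, and one helper strategy the role of Scissors. If some input is still present, the equilibrium uses all three roles and the outputs are removed. If no input is present, the helper wins alone and the outputs survive. This is a NOR gate.

The scores in Theorem 3 have polynomially many binary digits. They can be traded for other common features of games, and the choice of equilibrium can be made irrelevant.

**Proposition 1.** *Theorem 3 also holds for each of these classes:*

1. *turn-based win/loss games with fair coin tosses;*
2. *deterministic win/loss games in which, at some nodes, both players choose a bit simultaneously and the parity selects the next node.*

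*Its first part also holds for games that consist of one public die roll followed by one simultaneous binary move. For these games, the reduction gives the same answer under **every** Nash clustering.*

For trees with no fine scores, no chance and no simultaneous moves, we prove a weaker statement.

**Proposition 2.** *For four-move win/loss trees, it is NP-hard to decide whether the cluster of a given strategy has more than a given number of members.*

## 7 Conclusions

We have shown that the upright axis of a spinning top can be exponentially longer than the game tree, and that descending it can carry out any exponential-time computation. Access to the whole tree is thus enough to play perfectly, but not to rank imperfect strategies efficiently by Nash clustering.

These are worst-case results, and the band we construct may contain a tiny fraction of all strategies. They do not contradict the profiles measured in [1, 2]. They do show that an efficient method for recovering the levels of a full game must use more than short plays and perfect information.

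Two questions remain open for deterministic turn-based win/loss trees. We do not know whether comparing levels is EXPTIME-complete there, nor whether the height can reach $2^{\Omega(L)}$.

## References

[1] W. M. Czarnecki, G. Gidel, B. Tracey, K. Tuyls, S. Omidshafiei, D. Balduzzi, M. Jaderberg. Real world games look like spinning tops. arXiv:2004.09468, 2020.

[2] R. Sanjaya, J. Wang, Y. Yang. Measuring the non-transitivity in chess. arXiv:2110.11737, 2021.

[3] M. Lanctot et al. Evaluating agents using social choice theory. arXiv:2312.03121, 2023.

[4] C. Ewerhart. Iterated weak dominance in strictly competitive games of perfect information. *J. Economic Theory*, 2002.

[5] B. Dutta, J.-F. Laslier. Comparison functions and choice correspondences. *Social Choice and Welfare*, 1999.

[6] F. Brandt, F. Fischer. Computing the minimal covering set. *Mathematical Social Sciences*, 2008.

[7] D. Knuth, C. Papadimitriou, J. Tsitsiklis. A note on strategy elimination in bimatrix games. *Operations Research Letters*, 1988.

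[8] A. Dessmark, A. Lingas, A. Maheshwari. Multilist layering: complexity and applications. *Theoretical Computer Science*, 1995.

[9] P. Goldberg, C. Papadimitriou, R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Trans. Economics and Computation*, 2013.

[10] J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*, 1995.

[11] M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.

[12] G. Laffond, J. Lainé, J.-F. Laslier. Composition-consistent tournament solutions and social choice functions. *Social Choice and Welfare*, 1996.

[13] P. Erdős. A theorem of Sylvester and Schur. *J. London Mathematical Society*, 1934.

[14] D. Wojtczak. On strong NP-completeness of rational problems. *CSR*, 2018.

[15] C. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 1986.

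[16] R. Aumann, M. Maschler, with R. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.

# Supplementary Materials

## A Basic properties of Nash clustering

The four lemmas in this section are versions of known facts. Lemma 2 is the reduction by equitable partitions (compare [11]), Lemma 3 is noted for layered games in [1], and Lemma 4 is a case of composition consistency [12].

**Lemma 1.** *The maximum entropy equilibrium of $R$ is supported on the union of the supports of all equilibria of $R$. If $\mu$ is any equilibrium of $R$, this union is contained in $\{\pi\in R:\mathbf f(\pi,\mu)=0\}$.*

*Proof.* The equilibria form a convex set, and entropy has derivative $+\infty$ in any direction that enlarges the support. This gives the first claim. If $\nu$ is another equilibrium, then $\mathbf f(\nu,\mu)=-\mathbf f(\mu,\nu)\ge0$. Every term $\mathbf f(\pi,\mu)$ of this average is nonpositive, so the terms with $\nu(\pi)>0$ vanish. ∎

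**Lemma 2 (types).** *Let $\tau$ map $\Pi$ onto a set of types. Suppose that the average of $\mathbf f(\pi,\pi')$ over $\pi'\in\tau^{-1}(\theta')$ depends only on $\tau(\pi)$ and $\theta'$, and call it $\bar{\mathbf f}(\tau(\pi),\theta')$. Then the Nash clusters of $\mathbf f$ are the preimages of those of $\bar{\mathbf f}$, in the same order.*

*Proof.* As a double average of $\mathbf f$, the payoff $\bar{\mathbf f}$ is antisymmetric. Suppose the remaining set is $\tau^{-1}(R)$. An equilibrium of $R$, spread uniformly over each fibre, is an equilibrium of $\tau^{-1}(R)$.

Conversely, let $\mu$ be an equilibrium of $\tau^{-1}(R)$, with image $\bar\mu$. For $\theta\in R$, antisymmetry shows that $\bar{\mathbf f}(\theta,\bar\mu)$ is the average of $\mathbf f(\pi,\mu)\le0$ over $\pi\in\tau^{-1}(\theta)$. So $\bar\mu$ is an equilibrium of $R$. Apply Lemma 1 and induct. ∎

**Lemma 3 (layers).** *Suppose $h:\Pi\to\mathbb R$ satisfies $\mathbf f(\pi,\pi')>0$ whenever $h(\pi)>h(\pi')$. Then every Nash clustering runs through the level sets of $h$ in decreasing order, and splits each according to a Nash clustering of that level set. The maximum entropy clustering induces the maximum entropy clusterings.*

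*Proof.* Let $U$ be the set of maximisers of $h$ in the remaining set $R$. We show that $U$ and $R$ have the same equilibria. An equilibrium of $U$ beats everything in $R\setminus U$, so it is an equilibrium of $R$.

Now write an equilibrium of $R$ as $\mu=\mu_U+\mu'$, with $\mu_U$ on $U$ and $\mu'$ outside $U$. We have $\mu_U\ne0$, since otherwise any member of $U$ beats $\mu$. Then $0\ge\mathbf f(\mu_U,\mu)=\mathbf f(\mu_U,\mu')$ forces $\mu'=0$. ∎

**Lemma 4 (three blocks).** *Let a game consist of nonempty blocks $B_i$, $i\in\mathbb Z_3$, where every member of $B_{i+1}$ has payoff 1 against every member of $B_i$. Then every equilibrium has the form $(\nu_0+\nu_1+\nu_2)/3$, with $\nu_i$ an equilibrium of $B_i$.*

*Proof.* Let the equilibrium $\mu$ give mass $m_i$ to $B_i$. For any equilibrium $\nu$ of $B_i$ we have $0\ge\mathbf f(\nu,\mu)\ge m_{i-1}-m_{i+1}$. Hence the three masses are equal. For $\pi\in B_i$, the contributions of the other two blocks to $\mathbf f(\pi,\mu)$ then cancel. So $\mu$ conditioned on $B_i$ is an equilibrium of $B_i$. ∎

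## B The height of a tree

### B.1 Quiz games

A *quiz* has strategies $(j,y)\in[m]\times Y$, where each $y$ has a *loss vector* $\lambda(y)\in\mathbb R^m$. The payoff of $(j,y)$ against $(j',y')$ is a fixed positive multiple of
$$\lambda_j(y')-\lambda_{j'}(y).$$
We think of $j$ as the topic a strategy asks about, and of $y$ as its answers.

**Lemma 5.** *Suppose the remaining set of a quiz is $[m]\times Y'$. Let $a\in\mathbb R^m$ be a strictly positive vector of weights, and let $M$ be the set of minimisers in $Y'$ of the cost $a\cdot\lambda(y)$. Suppose some distribution with support exactly $M$ has a mean loss vector whose coordinates are all equal. Then the next cluster is $[m]\times M$.*

*Proof.* Normalise $a$ to sum to one. The common mean loss then equals the minimal cost $c$. Let $\mu$ be the product of $a$ and the given distribution. The payoff of $(j,y)$ against $\mu$ is a positive multiple of $c-a\cdot\lambda(y)$. This is zero on $\operatorname{supp}\mu=[m]\times M$ and negative on all other remaining strategies. Apply Lemma 1. ∎

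### B.2 Proof of Theorem 1, parts 1 and 2

If the internal nodes have $d_1,d_2,\dots$ children, the number of strategies is
$$\prod_i d_i\le2^{\sum_i(d_i-1)}=2^{L-1}.$$
This proves part 1.

For part 2, let $L=4m$ and $\eta=4^{-m}$. Player 1 chooses $j\in[m]$. Player 2 then chooses two bits $b,v$, and the score is $2^{-j}b+\eta v$. This is a quiz with $y=(b,v)\in\{0,1\}^m\times\{0,1\}^m$ and $\lambda_j=2^{-j}b_j+\eta v_j$.

First use the weights $a_j=1$. Since $\eta m<2^{-m}$, every $y$ with $b=0$ is cheaper than every $y$ with $b\ne0$. The uniform distribution on $\{b=0,\ |v|=t\}$ has equal mean losses. By Lemma 5, the first $m+1$ clusters remove these sets for $t=0,\dots,m$.

Next use the weights $a_j=2^j$, whose sum $A$ satisfies $\eta A<1$. The cost is $|b|+\eta\,a\cdot v$. Process the vectors $v^*\in\{0,1\}^m$ in increasing order of the distinct numbers $a\cdot v^*$. When $v^*$ is reached, the minimisers are $\{|b|=1,\ v=v^*\}$. Put $c=(1+\eta\,a\cdot v^*)/A>\eta$, and place the nonzero coordinate of $b$ at $j$ with probability
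$$\beta_j=2^j(c-\eta v_j^*)>0.$$
These probabilities sum to one and make every mean loss equal to $c$. So Lemma 5 gives a separate cluster for each of the $2^m$ vectors $v^*$. ∎

### B.3 Exam games

Fix $m\ge2$ and positive integers $p_j,q_j$ for $j\in[m]$. The *exam game* is the following win/loss tree.

1. Player 1 chooses a topic $j$ and one of two rooms.
2. Player 2 chooses the short exam, with $p_j$ questions, or the long exam, with $q_j$ questions.
3. Player 1 chooses a question of that exam.
4. Player 2 chooses whether to win or to lose.

Given a strategy, consider on each topic $i$ the exams that it selects in the two rooms. Let $s_i$ count its losing answers in the selected short exams, and $\ell_i$ those in the selected long exams. Its *type* is $(j,s,\ell)$, where $j$ is the topic that it asks.

Let a fixed strategy of type $(j,s,\ell)$ meet a uniformly random strategy of type $(j',s',\ell')$. As player 1, the random strategy picks its room and question uniformly, so it wins with probability $\frac12(s_{j'}/p_{j'}+\ell_{j'}/q_{j'})$. As player 2, its law is invariant under exchanging rooms and permuting questions, so it loses with probability $\frac12(s'_j/p_j+\ell'_j/q_j)$. By Lemma 2, we may therefore study the quiz with
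$$\lambda_j(s,\ell)=s_j/p_j+\ell_j/q_j .$$

**Lemma 6.** *Put $T_j=q_j/p_j$ and $P=\sum_jp_j$. Let $T,U$ be positive integers with*
$$T<T_j\le T+\tfrac12\quad\text{and}\quad T\ge UP/p_j\qquad\text{for all }j.$$
*Then for every integer $0\le u\le U$ and every $\sigma$, the strategies with*
$$|s|=1,\qquad|\ell|=u,\qquad\sum_j\ell_j/T_j=\sigma$$
*form a Nash cluster, provided there are any.*

*Proof.* Note that $U<T<q_j$. Hence all pairs $(s,\ell)$ with $s=0$ and $|\ell|\le2T$ occur, as do all pairs with $|s|=1$ and $|\ell|\le U$.

We proceed in stages $t=0,\dots,T+U$. The induction hypothesis is that, at the start of stage $t$, the removed pairs are exactly
$$\{s=0,\ |\ell|<t\}\ \cup\ \{|s|=1,\ |\ell|<t-T\},$$
each with all topics.

*First round of stage $t$.* Use the weights $q_j$, so that the cost is $|\ell|+\sum_jT_js_j$. Every remaining pair with $|s|=1$ costs more than $t$. So does every pair with $|s|\ge2$, because $t\le2T$. The minimisers are therefore $\{s=0,\ |\ell|=t\}$.

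The point $(tq_j/\sum_iq_i)_j$ lies in the relative interior of the convex hull of these vectors $\ell$. It is thus the mean of a distribution with full support on them, and it gives equal losses. Lemma 5 removes this set.

*Further rounds, if $u=t-T\ge0$.* Use the weights $p_j$, so that the cost is $|s|+\sum_j\ell_j/T_j$. Pairs with $|s|=1$ and $|\ell|=u$ cost at most $1+u/T$. Every other remaining pair has either $s=0$ and $|\ell|\ge T+u+1$, or $|s|=1$ and $|\ell|\ge u+1$, or $|s|\ge2$. Since $u<T$, in each case its cost is at least
$$1+\frac{u+1/2}{T+1/2}>1+\frac uT .$$

The minimisers are therefore $\{|s|=1\}\times\Lambda$, where $\Lambda$ consists of the vectors with $|\ell|=u$, not yet processed, that minimise $\sum_j\ell_j/T_j$. Let $c\ge1$ be their cost. Draw $\ell$ uniformly from $\Lambda$, with mean $\bar\ell$. Independently, place the nonzero coordinate of $s$ at $j$ with probability
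$$\beta_j=cp_j/P-\bar\ell_j/T_j .$$
These numbers sum to one. They are positive because $\bar\ell_j/T_j<U/T\le p_j/P$, and every mean loss equals $c/P$. Lemma 5 removes the minimisers as one cluster. Repeating this step until all vectors with $|\ell|=u$ are processed completes the stage. ∎

### B.4 Proof of Theorem 1, part 3

Take $p_j=2m$, $q_j=2m^3+j$, $T=m^2$ and $U=m$. The hypotheses of Lemma 6 hold, and the tree has $O(m^4)$ leaves.

Let $I$ be the set of $j$ such that $q_j$ has a prime factor larger than $m$. Such a prime divides no other $q_i$. The subset sums of $\{1/q_j:j\in I\}$ are therefore distinct: the difference of the sums over two distinct subsets has negative valuation at one of these primes. By Lemma 6, the height is at least $2^{|I|}$.

We bound $|I|$ by Erdős's argument [13]. Let $m\ge3$. The integer
$$\binom{2m^3+m}{m}=\frac{q_1\cdots q_m}{m!}$$
is at least $m^{2m}$. By Legendre's formula, each prime power dividing it is at most $2m^3+m\le m^4$. It thus has at least $m/2$ distinct prime factors, of which only $o(m)$ are at most $m$. Each $q_j\le m^4$ has at most three prime factors larger than $m$. Hence $|I|\ge m/7$ for large $m$. ∎

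### B.5 Proof of Proposition 2

We use a theorem of Wojtczak [14]. Given positive rationals $r_1,\dots,r_n$ and a positive rational target, with all numerators and denominators in unary, it is NP-complete to decide whether the target is a nonnegative integer combination of the $r_j$.

After rescaling and discarding items, we may assume that the target is 1 and that all $r_j\le1$. Any solution uses at most $U=\lceil1/\min_j r_j\rceil$ items. Add the items $r_{n+1}=0$ and $r_{n+2}=1$, and put $m=n+2$ and $T=2mU$. Choose integers $p_j,q_j$ with
$$\frac{p_j}{q_j}=\frac1{T+1/2}+\frac{r_j}2\Big(\frac1T-\frac1{T+1/2}\Big).$$
Multiply each pair by an integer so that the $p_j$ lie within a factor of two of each other. All these integers are polynomially bounded, and Lemma 6 applies.

Let $\ell^*$ use item $n+2$ once and item $n+1$ exactly $U-1$ times. Let $\pi$ be a strategy with $|s|=1$ and $\ell=\ell^*$. Its cluster consists of the strategies with $|s|=1$, $|\ell|=U$ and $\sum_j\ell_jr_j=1$. Such a vector $\ell\ne\ell^*$ exists exactly when the original instance has a solution.

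Let $k$ be the number of strategies with $|s|=1$ and $\ell=\ell^*$. It can be computed in polynomial time by counting answers topic by topic. The cluster of $\pi$ has more than $k$ members exactly when the instance has a solution. ∎

## C Proof of Theorem 2

**Step 1: linear equations.** Write the circuit with NAND gates. For bits $a,b,c$, we have $c=\mathrm{NAND}(a,b)$ exactly when $a+b+2c-t=2$ for some bit $t$, which is then unique.

Let $z\in\{0,1\}^m$ list the inputs, the gate values and these auxiliary bits. Add an equation saying that the circuit accepts. We obtain an integer linear system $\mathcal E$ whose 0/1 solutions $z(s)$ correspond bijectively to the strategies $s\in S$.

The output integers, written in two's complement, are linear forms in $z$. After dividing $F$ by a power of two, we can therefore write
$$F(s,s')=\sum_{k=1}^rB_k\big(z_{i_k}z'_{j_k}-z'_{i_k}z_{j_k}\big),\qquad\sum_k|B_k|\le1, \tag{1}$$
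where $z=z(s)$, $z'=z(s')$, the $B_k$ are dyadic, and $r\ge1$ is polynomially bounded.

**Step 2: the tree.** Put $K=m+3r$ and
$$O=\{X_i,\bar X_i:i\in[m]\}\cup\{k^+,k^-:k\in[r]\}.$$
Player 1 chooses a *signal* in $[K]$. Player 2 chooses an *option* $o\in O$. Player 1 then chooses a bit $b$. The score is $\omega_ob-\gamma_o$, regardless of the signal. With $W_k=16^k$, set
$$\omega_{k^+}=W_k+B_k,\qquad\omega_{k^-}=W_k,\qquad\omega_{X_i}=\omega_{\bar X_i}=0.$$
The numbers $\gamma_o$ are chosen in Step 3. At the end, we divide all scores by a power of two to place them in $(-1,1)$.

The *type* of a strategy $(x,y)$ is $\theta=(b,n)$. Here $n_o$ is the number of signals that $y$ answers with option $o$, and $b_{k^\pm}$ is the bit that $x$ plays after its own signal and the option $k^\pm$. Every bit vector occurs together with every nonnegative integer vector $n$ of sum $K$.

A uniformly random strategy of type $(b',n')$ sends a uniform signal, and answers any fixed signal by $o$ with probability $n'_o/K$. So Lemma 2 applies, with
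$$2K\,\bar{\mathbf f}(\theta,\theta')=\Phi(\theta,\theta')-\Phi(\theta',\theta),\qquad \Phi(\theta,\theta')=\sum_o\gamma_on_o+\sum_{k,\pm}\omega_{k^\pm}b_{k^\pm}n'_{k^\pm}. \tag{2}$$

**Step 3: a layer in which the counts encode a member of $S$.** Write $z_i=n_{X_i}$. Consider the system $\mathcal E$ together with the equations
$$n_{X_i}+n_{\bar X_i}=1,\qquad n_{k^+}=1+z_{j_k},\qquad n_{k^-}=2-z_{j_k}. \tag{3}$$
Its nonnegative integer solutions have sum $K$ and correspond bijectively to $S$.

We combine the equations as in the classical reduction to subset sum. Let $\rho_1(n),\rho_2(n),\dots$ be their integer residuals, and let the integer $R$ bound all $|\rho_i(n)|$ over count vectors of sum $K$. The affine integer function
$$h(n)=\sum_i(R+1)^{i-1}\rho_i(n)$$
vanishes only if all residuals vanish. Otherwise the first nonzero residual would be divisible by $R+1$.

Let $\gamma_o$ be the coefficient of $n_o$ in the affine function
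$$\Omega\,h(n)-\sum_k(3W_k+B_k)z_{i_k},\qquad\text{where }\ \Omega=1+2K\sum_k(4W_k+2).$$
Its constant term cancels in (2), so we may include that term in $\Phi$. Then
$$|\Phi(\theta,\theta')-\Omega h(n)|\le K\sum_k(4W_k+2)<\Omega/2 .$$
A type with a larger value of $h$ thus beats every type with a smaller value. By Lemma 3, the clusters of $Q_r=\{\theta:h(n)=0\}$ are consecutive clusters of the game of types.

**Step 4: layers in which player 1 ignores the sign.** For $\theta\in Q_r$, put
$$e_k(\theta)=b_{k^+}+b_{k^-}-2z_{i_k}.$$
Since all three variables are bits, $e_k=0$ holds exactly when $b_{k^+}=b_{k^-}=z_{i_k}$.

For $\theta,\theta'\in Q_r$, substituting (3) gives $\Phi=\sum_k(W_kE_k+B_kG_k)$, where
$$\begin{aligned}
E_k&=(1+z'_{j_k})b_{k^+}+(2-z'_{j_k})b_{k^-}-3z_{i_k}\\
&=\tfrac32e_k(\theta)+\big(z'_{j_k}-\tfrac12\big)(b_{k^+}-b_{k^-}),\\
G_k&=(1+z'_{j_k})b_{k^+}-z_{i_k}.
\end{aligned}$$
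We always have $|E_k|\le3$ and $|G_k|\le2$. If $e_k(\theta)=0$, then $E_k=0$ and $G_k=z_{i_k}z'_{j_k}$.

For $k=r,\dots,1$, define $Q_{k-1}=\{\theta\in Q_k:e_k(\theta)=0\}$. On $Q_k\times Q_k$, the terms $E_l$ with $l>k$ vanish, so
$$\Big|\Phi(\theta,\theta')-\tfrac32W_ke_k(\theta)\Big|\le\frac{W_k}2+3\sum_{l<k}W_l+2=\frac{W_k}2+\frac{W_k-16}5+2<\tfrac34W_k .$$
Within $Q_k$, a type with larger $e_k$ therefore beats every type with smaller $e_k$. By Lemma 3, the clusters of $Q_{k-1}$ are consecutive clusters of $Q_k$.

**Step 5: the band.** The set $Q_0$ contains exactly one type for each $s\in S$. On this set $\Phi=\sum_kB_kz_{i_k}z'_{j_k}$, so (1) and (2) give $2K\bar{\mathbf f}=F$. Let $\Pi_s$ be the set of strategies of the type corresponding to $s$. Lemma 2 now gives the claim about clusters.

By (3), exactly $r$ counts equal 2 and all others are at most 1. Hence
$$|\Pi_s|=K\cdot2^{K|O|-2r}\cdot K!/2^r=:\kappa$$
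for every $s$. A member of $\Pi_s$ is obtained by evaluating the circuit on $s$ and assigning options to signals with the prescribed counts. The tree has $2K|O|$ leaves, and all scores are dyadic with polynomially many digits. ∎

## D Nash clustering evaluates circuits

### D.1 The network

Fix an EXPTIME-complete language and a word $\xi$. We use the standard tableau construction behind succinct circuit problems [15]. Each cell in the computation table of an exponential-time one-tape machine is obtained from three cells of the previous row by a fixed circuit. We write this circuit with NOR gates and number the gates row by row. The result is a network with these properties:

- It has gates $1,\dots,G$, where $G\le2^{\operatorname{poly}(|\xi|)}$.
- Each gate has at most $\Delta$ successors, all with larger numbers. Here $\Delta\ge3$ is an odd constant.
- The number $G$, and the successors of any given gate, can be computed in polynomial time.
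- A gate is *true* if none of its predecessors is true, and gate $G$ is true exactly when $\xi$ is in the language.

Gates without predecessors are true, and they supply the constants in the first row.

Replace each gate $v$ by the chain $3v-2\to3v-1\to3v$, and each wire $v\to v'$ by $3v\to3v'-2$. This inserts double negations, so gate $a=3G$ carries the answer. Put $D=2^{|\xi|}$ and $H=a+6D+1$. Append the gates $a+1,\dots,H$ and a single wire $a\to H$. Every wire $g\to g'$ now satisfies $g<g'$ and $g'\equiv g+1\pmod3$.

### D.2 The game

For each gate $g\in[H]$ we introduce two *clock* strategies $c_g,d_g$ and several *tokens*. A token has a tail and a head in $[H]$, a colour in $\mathbb Z_3$, and a port in $\mathbb Z_\Delta$.

- Gate $g$ has one *output token* for each port, with tail $g$ and colour $g+1$. Each successor of $g$ is the head of one of these tokens. Unused output tokens have head $g$.
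- Gate $g$ has one *helper token*, with tail and head $g$, colour $g+2$ and port 0.

A token is *incident* to its tail and its head. Define
$$P(g,w)=2\,(g-\operatorname{tail}w)^2(g-\operatorname{head}w)^2,\qquad M=2H^4+1.$$
Thus $P(g,w)=0$ if $w$ is incident to $g$, and $2\le P(g,w)<M$ otherwise. The payoffs involving clocks are
$$\begin{gathered}
\mathbf f(c_g,c_{g'})=M(g'-g),\qquad\mathbf f(d_g,d_{g'})=g'-g,\\
\mathbf f(c_g,d_{g'})=1,\qquad\mathbf f(d_g,w)=1,\qquad\mathbf f(w,c_g)=1-P(g,w),
\end{gathered}$$
extended antisymmetrically. A token of colour $\chi+1$ has payoff 1 against a token of colour $\chi$. Between tokens of the same colour, port $\iota+1$ has payoff 1 against port $\iota$, and tokens with non-adjacent or equal ports draw.

There are constantly many kinds of strategies, namely the two kinds of clock and the colour–port pairs. For each pair of kinds, the payoff is an integer polynomial of bounded degree in the gate numbers that describe the two strategies. Expanding into monomials gives $\mathbf f(s,s')=u(s)\cdot v(s')$, with integer vectors of constant dimension that are computable in polynomial time. By antisymmetry, $2\mathbf f$ is a circuit game, and its circuit can be constructed from $\xi$ in polynomial time.

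**Lemma 7.** *In every Nash clustering of this game and for every $g\in[H]$, the cluster $C_g$ consists of $c_g$, $d_g$ and some tokens incident to $g$. If gate $g$ is false, $C_g$ contains all its output tokens. If gate $g$ is true, the only token in $C_g$ is its helper.*

*Proof.* Assume the claim for all earlier gates. The remaining clocks are those with index at least $g$. Let $I$ be the set of remaining tokens incident to $g$. It consists of the helper and the outputs of $g$, together with one token of colour $g$ for each true predecessor of $g$.

Let $\nu$ be an equilibrium of $I$, and put $\mu=(c_g+d_g+\nu)/3$. For $g'\ge g$ and each remaining token $w$,
$$\begin{aligned}
3\mathbf f(c_{g'},\mu)&=-M(g'-g)+\mathbb E_{w'\sim\nu}P(g',w'),\\
3\mathbf f(d_{g'},\mu)&=-(g'-g),\\
3\mathbf f(w,\mu)&=-P(g,w)+\mathbf f(w,\nu).
\end{aligned}$$
These values are nonpositive on $\{c_g,d_g\}\cup I$ and strictly negative elsewhere. So $\mu$ is an equilibrium, and by Lemma 1 every equilibrium is supported in $\{c_g,d_g\}\cup I$.

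The blocks $\{c_g\}$, $\{d_g\}$ and $I$ beat one another cyclically with payoff 1. By Lemma 4, every equilibrium has the form $(c_g+d_g+\nu')/3$, with $\nu'$ an equilibrium of $I$.

If $g$ is true, then $I$ contains only the helper and the outputs. The helper beats every output, so $\nu'$ is concentrated on the helper.

If $g$ is false, all three colours occur in $I$. By Lemma 4, the outputs receive mass $1/3$ under $\nu'$, and their conditional distribution $(p_\iota)$ is an equilibrium among them. This means that $p_{\iota-1}\le p_{\iota+1}$ for all $\iota\in\mathbb Z_\Delta$. Since $\Delta$ is odd, all $p_\iota$ are equal, and every output is removed. ∎

### D.3 Proof of Theorem 3

For membership in EXPTIME, list the at most $2^{L-1}$ strategies. By Lemma 1, a remaining strategy belongs to the next cluster exactly when some equilibrium gives it positive mass. This can be tested by a linear program of exponential size, and there are at most exponentially many rounds.

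For hardness, let $w^*$ be the token of the wire $a\to H$. By Lemma 7, $\operatorname{lev}(c_{a+3D})=a+3D$. If gate $a$ is false, then $\operatorname{lev}(w^*)=a$. If it is true, then $\operatorname{lev}(w^*)\ge H$. Hence $\xi$ is in the language exactly when
$$\operatorname{lev}(c_{a+3D})<\operatorname{lev}(w^*),$$
and the two levels always differ by at least $3D$. Theorem 2 produces two strategies of a three-move tree with the same difference of levels. This proves part 1, apart from the form of the gap.

For part 2, replace $w^*$ by $3D$ identical copies. The result is still a circuit game, and by Lemma 2 all the copies lie on the level of $w^*$. The cluster of $c_a$ has three members if gate $a$ is true, and at least $3D$ members otherwise. Apply Theorem 2, take $\pi\in\Pi_{c_a}$, and put $k=3\kappa$.

In both reductions, $N$ is polynomial in $|\xi|$. So there is a fixed $\varepsilon>0$ with $D=2^{|\xi|}\ge2^{N^\varepsilon}$ whenever $|\xi|\ge2$, which gives the promised gaps. ∎

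### D.4 Proof of Proposition 1

In games with chance, $g$ denotes the expected score. All three classes have at most exponentially many strategies, so membership in EXPTIME follows as above.

*Coin tosses.* For a leaf with dyadic score $r\in(-1,1)$, write $(1+r)/2=0.d_1\dots d_n$ in binary. Replace the leaf by up to $n$ fair tosses, stopping at the first head. Player 1 wins exactly when the first head occurs at a toss $i$ with $d_i=1$. Neither the strategies nor their payoffs change.

*Simultaneous moves.* Replace each toss by a jointly controlled lottery [16]: both players choose a bit, and the parity selects the child. Apply Lemma 2 to the map that forgets these bits. Against uniformly random bits, the parities are independent fair coins, so the game of types is the previous game. All fibres have the same size, a known power of two, by which we multiply $k$.

*Every Nash clustering.* Apply Step 1 of Section C to the game of Section D.2. A die selects a position $p\in[m+r]$, and both players then choose a bit simultaneously. A strategy is a pair $x,y\in\{0,1\}^{m+r}$. Consider the system $\mathcal E$ on $z=(x_1,\dots,x_m)$, together with
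$$y_1=\dots=y_m=0,\qquad x_{m+k}=z_{i_k},\qquad y_{m+k}=z_{j_k}.$$
As in Step 3, combine these equations into one integer affine function $h(x,y)=a\cdot x+a'\cdot y+a_0$ that vanishes exactly on their solutions.

Let the score at position $p$ be $2(a_px_p-a'_py_p)$, with the additional term $B_kx_py_p$ when $p=m+k$. Before the scores are rescaled into $[-1,1]$, we have
$$2(m+r)\,\mathbf f(\pi,\pi')=2\big(h(\pi)-h(\pi')\big)+\sum_kB_k\big(x_{m+k}y'_{m+k}-x'_{m+k}y_{m+k}\big).$$
The last sum has absolute value at most 1, so Lemma 3 applies to $h$. By (1), the layer $\{h=0\}$ is a copy of the circuit game, up to scaling, with one strategy for each $s\in S$. Lemmas 3 and 7 hold for every choice of equilibria. The comparison of $c_{a+3D}$ with $w^*$ therefore has the same outcome in every Nash clustering, with a gap of at least $3D$. ∎
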